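\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,xcolor,colortbl}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{\textbf{Minimax Regret in Stackelberg Security Games\\
with Unknown Attacker Types and Periodic Reports}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
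A defender protects $n$ targets for $T$ rounds against attackers of $K$
unknown types. It sees which target is attacked, and every $B$ rounds it
receives a list of the types that have appeared. Ahmad, Ishita, Singh and
Nath introduced this model, showed that regret is linear without the lists,
and obtained regret $\tilde O(nK^{4/3}T^{2/3}+KB)$ with them. We give an
algorithm with regret $\tilde O(\sqrt{K\min\{n,K\}\,T})+2KB$. This is
optimal up to logarithmic factors when $T$ is at least of order $K^3$, and
for all $T$ when $n$ is fixed. On such long horizons the first term is
needed even if the types are known in advance, so not knowing them costs
only the wait for the next list. On the same horizons the rate also holds
against an adaptive adversary that invents new types as it watches the
defender. Finally, choosing when to ask for a list does not help: with $Q$
lists, however they are timed, the wait costs order $\min\{T,KT/Q\}$. The
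upper bounds come from a new algorithm for adversarial linear bandits whose
coordinates are revealed during play, and they extend to every decision
problem of finite pseudo-dimension.
\end{abstract}

\section{Introduction}

A Stackelberg security game (SSG) models a defender who randomizes scarce
resources over $n$ targets, and an attacker who studies that randomization
before choosing where to strike \cite{tambe}. Balcan et al.\
\cite{balcan15} considered the repeated game in which each round's attacker
has one of $K$ types. They showed that a defender who knows the $K$ types
can do almost as well as the best fixed deployment in hindsight, even if
attacks are never attributed to a type.

Real attacker populations are not known in advance, and Ahmad et al.\
\cite{ahmad} proved that this matters. If the defender sees only attacked
targets, one unknown type already forces linear regret. Their remedy is
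\emph{block revelation}: once every $B$ rounds an intelligence report lists
the types seen so far, with their payoffs, but attributes no attack to any
of them. Their algorithm restarts a known-type learner whenever the list
grows. Its regret is $\tilde O(nK^{4/3}T^{2/3}+KB)$, and they show that the
term $KB$ is necessary.

The exponent $2/3$ in this bound comes from the inner learner and can be
lowered by using a better one. The restarts are a more serious obstacle.
With known types the game is a $K$-dimensional linear bandit
\cite{bernasconi}, and the algorithm of \cite{bubeck} has regret
$\tilde O(\sqrt{K\min\{n,K\}T})$ on it. Restarting $K$ times multiplies
this bound by $\sqrt K$. Yet there is a reason to restart. A new type cuts
the strategy space along new boundaries, and the best deployment may lie in
a sliver that the defender had no cause to single out before. The defender
thus has two difficulties: it cannot attribute attacks, and it does not know
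which deployments will have to be told apart. Our question is the following.
\begin{center}
\emph{Do these two difficulties multiply, or can the defender learn as fast
as if it\\ had known the types all along, and pay only for the delay of the
reports?}
\end{center}

\subsection{Our contributions}

We show that, up to logarithmic factors, the defender pays only for the
delay. Below, $K$ bounds the number of types that appear. It is not given to
the defender, and payoffs are arbitrary real numbers in $[-1,1]$.

\begin{itemize}[leftmargin=1.1em]
\item \emph{Oblivious attackers: the known-type rate plus the delay}
(Section~\ref{sec:obl}). The algorithm \textsc{Nested-Catalog} has regret
$\tilde O(\sqrt{K\min\{n,K\}T})+2KB$ (Theorem~\ref{thm:obl}). This settles
the questions of \cite{ahmad} about the dependence on $T$ and on $K$ under
block revelation. The first term is even smaller than the
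$\tilde O(nK\sqrt T)$ obtained there when every attack is attributed at
once. For fixed $n$ and $B$, the regret is sublinear with up to
$T/\mathrm{polylog}\,T$ types. The bound of \cite{ahmad} allows about
$T^{1/4}$ types, and restarting \cite{bubeck} allows about $T^{1/2}$.

\item \emph{Adaptive attackers: the same rate} (Section~\ref{sec:ada}).
Adaptive adversaries were also left open in \cite{ahmad}. Such an adversary
can introduce a new type just after the defender has made a valuable
observation, and so cast doubt on it. With one parameter changed, our
algorithm has regret $\tilde O(\sqrt{K\min\{n,K\}T}+KB+K^2)$
(Theorem~\ref{thm:ada}). The last term is of lower order once $T\ge K^3$.

\item \emph{Lower bounds: no schedule of reports does better}
(Section~\ref{sec:lower}). A defender that may request $Q$ reports at times
of its own choosing still loses order $\min\{T,KT/Q\}$
(Theorem~\ref{thm:demand}). Combined with two standard constructions, which
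we carry over to security games, this gives the minimax regret for both
periodic and requested reports (Theorem~\ref{thm:minimax}).
\end{itemize}
The upper bounds use the game only through one counting lemma, so they hold
well beyond security games (Corollary~\ref{cor:general}).
Table~\ref{tab:results} compares them with earlier work.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Regret & Result\\
\midrule
\multicolumn{3}{@{}l}{\emph{Every attack is attributed at once}}\\
known types & $\tilde O(n\sqrt{KT})$ & \cite{balcan15}\\
unknown types & $\tilde O(nK\sqrt T)$ & \cite{ahmad}\\
\midrule
\multicolumn{3}{@{}l}{\emph{Attacked targets only}}\\
known types & $\tilde O(\mathrm{poly}(K)\sqrt T)$ & \cite{bernasconi}\\
unknown types & $\Omega(T)$ & \cite{ahmad}\\
\midrule
\multicolumn{3}{@{}l}{\emph{Attacked targets and reports, unknown types}}\\
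every $B$ rounds, oblivious & $\tilde O(nK^{4/3}T^{2/3}+KB)$,\ \ $\Omega(KB)$ & \cite{ahmad}\\
\rowcolor{black!8}
every $B$ rounds, oblivious or adaptive & $\tilde\Theta(\sqrt{K\min\{n,K\}T}+KB)$ & Theorem~\ref{thm:minimax}\\
\rowcolor{black!8}
$Q$ on request, oblivious or adaptive & $\tilde\Theta(\sqrt{K\min\{n,K\}T}+KT/Q)$ & Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabular}
\caption{Regret bounds, all capped at order $T$. A tilde hides powers of
$\log(nT)$. The shaded rows are new and assume $T=\Omega(K^3)$.}
\label{tab:results}
\end{table}

\subsection{Related work}

The model of \cite{ahmad} is our starting point, and we use its game $G_3$
in two lower bounds. For known types, the linear structure of the problem
was used in \cite{balcan15,bernasconi}, and $\sqrt T$ rates have since been
obtained with side information \cite{balcan26} and with simultaneous
attackers \cite{chen}. Bollini et al.\ \cite{bollini} consider unknown types
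drawn independently from a distribution. They prove an impossibility result
when only actions are seen, and a $\sqrt T$ bound when the type is seen too.

Our algorithm builds on the theory of adversarial linear bandits. The
least-squares estimator and exploration by an optimal design come from
\cite{dani,bubeck}, and the optimistic bonus from \cite{auer,bartlett}. Our
design is a weighted form of Kiefer's designs for a subset of the parameters
\cite{kiefer}. In all of these works the features of every action are known
from the start. Attacks by unlisted types can be viewed as corruptions, but
general corruption bounds charge $\sqrt K$ per corrupted round \cite{liu},
which would give $K^{3/2}B$ in place of $KB$.

The closest abstract setting is that of branching experts \cite{gofer},
where experts split during play. Bandit bounds there are polynomial in the
number of experts, whereas we need a logarithmic dependence. The regularizer
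we use is a nested entropy. It underlies the nested logit model
\cite{mcfadden}, and hierarchies of this kind have been used for bandits on
a fixed tree of similar actions \cite{chaining,martin,eldowa}. What is new
here is that the hierarchy is built from the order in which coordinates are
revealed. It is reorganized like a binary counter, as in the
dynamization method of Bentley and Saxe \cite{bentley}, and each level is
matched with one orthogonal component of the estimator.

\section{Preliminaries}

\paragraph{Game primitives.}
The defender chooses a coverage vector $\pvec$ from a polytope
$\cP\subseteq[0,1]^n$. An attack on target $i$ gives it
$U_d(i,\pvec)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$. An attacker \emph{type} $\alpha$
consists of payoffs $u_\alpha^c,u_\alpha^u$, which define
$U_\alpha(i,\pvec)$ in the same way, and a tie-breaking order on the
targets. All payoffs lie in $[-1,1]$. Type $\alpha$ attacks the first
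maximizer $b_\alpha(\pvec)$ of $U_\alpha(\cdot,\pvec)$ in its order.

\paragraph{Repeated game and regret.}
In round $t$ the adversary picks a type $a_t$ and the defender picks
$\pvec_t$. An \emph{oblivious} adversary fixes its sequence beforehand. An
\emph{adaptive} one may choose $a_t$, which can be an entirely new type,
from everything that happened before round $t$. In both cases
\[
\Regret(T)=\EE\Bigl[\,\sup_{\pvec\in\cP}\sum_{t=1}^T U_d(b_{a_t}(\pvec),\pvec)
-\sum_{t=1}^T U_d(b_{a_t}(\pvec_t),\pvec_t)\Bigr].
\]

\begin{problem}[block revelation \cite{ahmad}]\label{prob}
The defender knows $\cP$, $U_d$, $T\ge2$ and $B\le T$. The adversary uses at
most $K$ distinct types, and the defender knows neither them nor $K$. After
round $t$ the defender sees $b_{a_t}(\pvec_t)$. The rounds are grouped into
blocks of length $B$, the last possibly shorter. After each block the
defender receives the set of all types that have attacked so far.
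\end{problem}

The \emph{catalog} $\alpha_1,\dots,\alpha_k$ holds the reported types in
order of first report, with ties ordered arbitrarily. A block is a
\emph{discovery block} if its report enlarges the catalog. There are at most
$K$ discovery blocks, and the first block is one of them.

\paragraph{Rewards and cells.}
Define the \emph{reward} against type $\alpha$ by
\[
f_\alpha(\pvec)=\tfrac1T\bigl\lfloor T\,(1+U_d(b_\alpha(\pvec),\pvec))/2\bigr\rfloor\in[0,1].
\]
The defender can compute $r_t=f_{a_t}(\pvec_t)$ from the attacked target.
$\Regret(T)$ is at most $2$ plus twice the regret measured in rewards, so
the upper bounds work with rewards. Let $\Pi_j$ be the partition of $\cP$
according to the value of $(f_{\alpha_1},\dots,f_{\alpha_j})$, and call its
parts \emph{cells}. Then $\Pi_0=\{\cP\}$, and $\Pi_{j+1}$ refines $\Pi_j$.
We identify a function on $\Pi_j$ with a function on $\cP$ that is constant
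on cells. It is then also a function on every finer partition.

\begin{lemma}[there are few cells]\label{lem:cells}
For $j\le T$ we have $\ln|\Pi_j|\le 2\min\{n,j\}\ln(2nT)$.
\end{lemma}

\begin{proof}
Each reward takes at most $T+1$ values, so $|\Pi_j|\le(T+1)^j$. Next, the
cell of $\pvec$ is determined by the signs of
$U_\alpha(i,\pvec)-U_\alpha(i',\pvec)$, for the $j$ types and all $i<i'$,
and of $T(1+U_d(i,\pvec))/2-s$, for $i\in[n]$ and $s\in[T]$. These are
$h\le n^2T$ affine functions. Let $N(h,n)$ be the largest number of sign
patterns of $h$ affine functions on $\RR^n$. A new hyperplane splits only
the regions it meets, each into at most three, so
$N(h,n)\le N(h-1,n)+2N(h-1,n-1)$. By induction
$N(h,n)\le(2h+1)^n\le(2nT)^{2n}$.
\end{proof}

The lemma does not provide a small set of experts to fix in advance, because
$\Pi_j$ is unknown until $\alpha_j$ is reported.

\section{Oblivious Attackers: The Known-Type Rate Plus the Delay}
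\label{sec:obl}

Each new type splits the cells, and the defender must then learn which part
of a cell is best. It faces $K$ such questions, so it must answer each one
quickly. But its reward estimates have variance of order $K$, which calls
for slow learning. We resolve this conflict by splitting the estimate into
orthogonal components. The component that belongs to a group of $s$
consecutive types has variance only $s$, and it does not depend on how later
types split the cells. Small groups of recent types can therefore be learned
quickly, while large groups of old types are learned slowly and change
rarely.

\subsection{The algorithm}

\paragraph{Stages.}
Let $\kappa$ be the least power of two that is at least the catalog size
$k$. A \emph{stage} is a maximal run of blocks with the same $\kappa$. Its
parameters are
\begin{equation}\label{eq:params}
\ell=1+\log_2\kappa,\qquad
\Lambda=2\min\{n,\kappa\}\ln(2nT),\qquad
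\eta=\sqrt{\kappa\Lambda/T},\qquad
\gamma=4\ell\eta .
\end{equation}
If $\gamma>1/2$ then $T<8\ell\sqrt{\kappa\Lambda T}$, and arbitrary play
meets all our bounds for the stage. So we assume $\gamma\le1/2$.

\paragraph{Groups of types.}
Write $k$ as a sum of decreasing powers of two, and let $\cI(k)$ be the
partition of $\{1,\dots,k\}$ into consecutive intervals of those lengths.
For example, $\cI(13)=\{[1,8],[9,12],\{13\}\}$. There are at most $\ell$
intervals. Let $I_k$ be the last one. Every interval of $\cI(k+1)$ other
than $I_{k+1}$ already belongs to $\cI(k)$. At most $\kappa/s$ of the
intervals $I_1,\dots,I_\kappa$ have length $s$, so
\begin{equation}\label{eq:counter}
|I_1|+\dots+|I_\kappa|\le\ell\kappa .
\end{equation}
For an interval $I$ put $\Pi_I=\Pi_{\max I}$ and $\lambda_I=\eta/|I|$. Sums
over $I$ range over $\cI(k)$.

\paragraph{The potential.}
For a distribution $\nu$ on $\Pi_k$, let $\nu^I$ be the distribution it
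induces on $\Pi_I$, and let $\ip{\nu}{G}$ be the mean of a function $G$.
With $H$ the Shannon entropy, define
\begin{equation}\label{eq:potential}
\Psi_k(\nu)=\sum_I\frac{H(\nu^I)}{\lambda_I},\qquad
\Phi_k(G)=\max_\nu\bigl\{\ip{\nu}{G}+\Psi_k(\nu)\bigr\}.
\end{equation}
The term of $I_k$ is a positive multiple of $H(\nu)$, and the other terms
are concave. Hence the maximizer $\mu_k(G)$ is unique and has full support.

\begin{lemma}[properties of the potential]\label{lem:potential}
Let $G$ be a function on $\Pi_k$ and $\mu=\mu_k(G)$. Let $u=\sum_Iu_I$,
where $u_I$ is a function on $\Pi_I$. Put
\[
D(\nu,\mu)=\sum_I\frac{\mathrm{KL}(\nu^I\|\mu^I)}{\lambda_I},\qquad
\cL_\mu(u)=\sum_I\frac{\ln\ip{\mu}{e^{\lambda_Iu_I}}}{\lambda_I}.
\]
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\max G\le\Phi_k(G)$, and
$\Phi_{k+1}(G)\le\Phi_k(G)+|I_{k+1}|\Lambda/\eta$ for $0\le k<\kappa$.
\item For every $\nu$, we have
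$\ip{\nu}{G}+\Psi_k(\nu)=\Phi_k(G)-D(\nu,\mu)$ and
$\ip{\nu}{u}\le D(\nu,\mu)+\cL_\mu(u)$.
\item $\ip{\mu}{u}\le\Phi_k(G+u)-\Phi_k(G)\le\cL_\mu(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first claim take a point mass. In passing from $\Psi_k$ to
$\Psi_{k+1}$, some nonnegative terms are dropped and the term of $I_{k+1}$
is added. Its entropy is at most $\Lambda$ by Lemma~\ref{lem:cells}.

(b) Since $\mu$ is an interior maximizer,
$G(x)-\sum_I\lambda_I^{-1}\ln\mu^I(x)$ does not depend on the cell $x$.
Averaging under $\mu$ shows that its value is $\Phi_k(G)$. Averaging under
$\nu$ gives the identity. The inequality is the Gibbs variational inequality
$\ip{\nu}{h}\le\mathrm{KL}(\nu^I\|\mu^I)+\ln\ip{\mu}{e^h}$, applied to each
$h=\lambda_Iu_I$.

(c) By (b), $\Phi_k(G+u)-\Phi_k(G)=\max_\nu\{\ip{\nu}{u}-D(\nu,\mu)\}$. Take
$\nu=\mu$ for the lower bound, and use (b) again for the upper bound.
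\end{proof}

\paragraph{Exploration.}
Let $V_j$ be the span of $f_{\alpha_1},\dots,f_{\alpha_j}$, with
$V_0=\{0\}$. Fix a distribution $q$ on $\Pi_k$ with full support. For
$I=\{i+1,\dots,j\}$, let $V_I$ be the orthogonal complement of $V_i$ in
$V_j$ with respect to $L^2(q)$. The spaces $V_I$ are orthogonal and sum to
$V_k$. Each consists of functions on $\Pi_I$ and has dimension at most
$|I|$. For an orthonormal basis $(\phi_a)$ of $V_I$, put
\[
P_I(x,y)=\sum_a\phi_a(x)\phi_a(y),\qquad
v_I(x)=P_I(x,x),\qquad \beta_I(x)=\lambda_Iv_I(x).
\]
Then $\ip{q}{v_I}\le|I|$, $\ip{q}{P_I(x,\cdot)^2}=v_I(x)$ and
$P_I(x,y)^2\le v_I(x)v_I(y)$. One exploration distribution keeps all the
$\beta_I$ small at once.

\begin{lemma}[one design for all groups]\label{lem:design}
For every $\mu$ with full support there is a distribution $\pi$ on $\Pi_k$
such that, with $q=(1-\gamma)\mu+\gamma\pi$, we have
$\sum_I\beta_I(x)\le1/4$ for every cell $x$.
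\end{lemma}

\begin{proof}
Fix a basis of each $V_j$. Let $d_j(q)$ be the logarithm of its Gram
determinant in $L^2(q)$, or $0$ if $V_j=\{0\}$. The derivative
$\partial d_j/\partial q(x)$ is the sum of the squares, at $x$, of an
orthonormal basis of $V_j$. Therefore
\[
F(q)=\sum_I\frac{d_{\max I}(q)-d_{\min I-1}(q)}{|I|}
\qquad\text{has}\qquad
\frac{\partial F}{\partial q(x)}=h(x):=\sum_I\frac{v_I(x)}{|I|}\ge0 .
\]
Choose $\pi$ to maximize $F((1-\gamma)\mu+\gamma\pi)$, a smooth function on
the simplex. First-order optimality gives
$\max_xh(x)\le\ip{\pi}{h}\le\ip{q}{h}/\gamma\le\ell/\gamma$. Hence
$\sum_I\beta_I=\eta h\le\eta\ell/\gamma=1/4$.
\end{proof}

\paragraph{The \textsc{Nested-Catalog} algorithm.}
Algorithm~\ref{alg} keeps a \emph{score} $G$, an optimistic estimate of the
total reward in the current stage. When a cell splits, its parts inherit its
score. Updates made during a discovery block are unreliable, and
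line~\ref{line:repair} repairs them within a budget $W\ge0$; maxima of
scores are pointwise. In this section $W=0$. The repair then simply restores
$G_0$, because $\Phi_k$ is strictly increasing by
Lemma~\ref{lem:potential}(c).

\begin{algorithm}[ht]
\caption{\textsc{Nested-Catalog} with repair budget $W$.}\label{alg}
\begin{algorithmic}[1]
\small
\State play arbitrarily in the first block, and form the catalog from its report
\For{each later block, with $b\le B$ rounds}
  \State if a new stage begins, set the parameters \eqref{eq:params} and $G\gets0$
  \State $G_0\gets G$
  \For{$s=1,\dots,b$}
    \State $\mu\gets\mu_k(G_{s-1})$; take $q$ from Lemma~\ref{lem:design}
    \State draw a cell $y\sim q$, \textbf{play} any $\pvec\in y$, and \textbf{observe} the reward $r$
    \State $\hat g_I\gets r\,P_I(\cdot,y)$ and $u_I\gets\hat g_I+\beta_I$ for each $I\in\cI(k)$
    \State $G_s\gets G_{s-1}+\sum_Iu_I$
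  \EndFor
  \If{the report lists no new type}
    \State $G\gets G_b$
  \Else
    \State $G\gets\max\{G_0,\dots,G_s\}$ for the largest $s$ with
      $\Phi_k(\max\{G_0,\dots,G_s\})\le\Phi_k(G_0)+W$\label{line:repair}
    \State append the new types to the catalog
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The regret of one stage}

Let $\EE_t$ denote expectation given everything that precedes the draw of
$y$ in round $t$, including $a_t$. Write $u_t=\sum_Iu_I$ for the update of
round $t$, and $\Delta_t=\Phi_k(G_s)-\Phi_k(G_{s-1})$ for the change it
causes in the potential. Call a random set $S$ of rounds of one stage
\emph{admissible} if two conditions hold. Whether $t\in S$ is determined
before the draw of round $t$, and $a_t$ is in the current catalog whenever
$t\in S$.

\begin{lemma}[stability and optimism]\label{lem:stage}
For every adversary, every $W\ge0$ and every admissible $S$,
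\[
\EE\sum_{t\in S}(\Delta_t-r_t)\le12\ell\eta T,
\qquad
\EE\max_{\pvec\in\cP}\sum_{t\in S}\bigl(f_{a_t}(\pvec)-u_t(\pvec)\bigr)
\le\frac{\ell\kappa\Lambda}{\eta}.
\]
\end{lemma}

\begin{proof}
\emph{The estimates.} In every round, Lemma~\ref{lem:design} and $\mu\le2q$
give
\begin{equation}\label{eq:range}
\lambda_I|\hat g_I(x)|\le\sqrt{\beta_I(x)\beta_I(y)}\le\tfrac14,\qquad
\lambda_I|u_I|\le\tfrac12,\qquad
\ip{\mu}{\beta_I}\le2\eta .
\end{equation}
Now let $t\in S$ and $f=f_{a_t}$. Then $f\in V_k$ and $r_t=f(y)$. So
$g_I:=\EE_t\hat g_I$ is the orthogonal projection of $f$ onto $V_I$, and
\begin{equation}\label{eq:moments}
\sum_Ig_I=f,\qquad \EE_t\,\hat g_I(x)^2\le v_I(x).
\end{equation}
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
\begin{equation}\label{eq:mgf}
\EE_t\exp\bigl(\theta\lambda_I(\hat g_I(x)-g_I(x))\bigr)
\le\exp\bigl(\theta^2\lambda_I\beta_I(x)\bigr)\qquad(|\theta|\le4).
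\end{equation}

\emph{Stability.} By Lemma~\ref{lem:potential}(c) and \eqref{eq:range},
$\Delta_t\le\sum_I\ip{\mu}{u_I+\lambda_Iu_I^2}$. Also
$\EE_t\lambda_Iu_I^2\le2\beta_I+2\lambda_I\beta_I^2\le3\beta_I$. Hence
\begin{equation}\label{eq:drift}
\EE_t\Delta_t\le\ip{\mu}{f}+4\sum_I\ip{\mu}{\beta_I}
\le\ip{\mu}{f}+8\ell\eta\le2 .
\end{equation}
Moreover $\EE_tr_t=\ip{q}{f}\ge\ip{\mu}{f}-\gamma$. So
$\EE_t(\Delta_t-r_t)\le12\ell\eta$, which proves the first bound.

\emph{Optimism.} Fix $j\le\kappa$ and put $I=I_j$. Let $E_j$ be the sum of
$g_I-u_I$ over those rounds of $S$ in which $I\in\cI(k)$. It is a function
on $\Pi_j$, and $\Pi_j$ is determined before the first such round. Condition
on the history at that point. By \eqref{eq:mgf} with $\theta=-1$, each cell
$x\in\Pi_j$ has $\EE e^{\lambda_IE_j(x)}\le1$. Jensen's inequality gives
\[
\EE\max_xE_j(x)\le\lambda_I^{-1}\ln\sum_{x\in\Pi_j}\EE e^{\lambda_IE_j(x)}
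\le|I_j|\Lambda/\eta .
\]
By \eqref{eq:moments}, $\sum_{t\in S}(f_{a_t}-u_t)=\sum_{j\le\kappa}E_j$,
where $E_j=0$ if $I_j$ is never used. The second bound now follows from
\eqref{eq:counter}.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[unknown types cost only the delay]\label{thm:obl}
Against every oblivious adversary in Problem~\ref{prob},
Algorithm~\ref{alg} with $W=0$ satisfies
\[
\Regret(T)\le c\,\log(2K)\sqrt{K\min\{n,K\}\,T\log(2nT)}\;+\;2KB
\]
for an absolute constant $c$.
\end{theorem}

\begin{proof}
\emph{Idea.} The potential bounds the best score from above. It grows
through updates, which the defender's rewards pay for, and through new
types, which \eqref{eq:counter} pays for.

\emph{Each stage.} Let $S$ consist of the rounds of the stage that lie
outside discovery blocks. The sequence of attackers is fixed, so $S$ is
fixed and admissible. The updates of discovery blocks are undone, so the
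final score of the stage is $\hat G=\sum_{t\in S}u_t$. Start from
$\Phi_0(0)=0$ and apply Lemma~\ref{lem:potential}(a) once for each type,
including the types present when the stage begins. With
\eqref{eq:counter} this gives
\[
\max\hat G\le\Phi_k(\hat G)\le\sum_{t\in S}\Delta_t+\ell\kappa\Lambda/\eta ,
\]
where $k$ is the last catalog size in the stage. By Lemma~\ref{lem:stage},
\begin{equation}\label{eq:stage}
\EE\Bigl[\max_{\pvec}\sum_{t\in S}f_{a_t}(\pvec)-\sum_{t\in S}r_t\Bigr]
\le12\ell\eta T+\frac{2\ell\kappa\Lambda}{\eta}
=14\ell\sqrt{\kappa\Lambda T}.
\end{equation}

\emph{Adding up.} The global benchmark earns no more on $S$ than the
maximum in \eqref{eq:stage}. The stages have distinct powers of two
$\kappa<2K$, and $\ell$ and $\Lambda$ are nondecreasing in $\kappa$. So the
bounds \eqref{eq:stage} sum to at most a constant times the last one.
Discovery blocks contain at most $KB$ rounds, and each adds at most $2$ to
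$\Regret(T)$.
\end{proof}

\section{Adaptive Attackers: The Same Rate}\label{sec:ada}

Against an adaptive adversary the set $S$ above is not admissible. The
adversary can wait until the defender explores a rarely played cell, and
then erase that observation by bringing in a new type before the block ends.
One observation can be worth order $\kappa/\eta$ in score, which is
comparable to the whole regret bound, and the adversary can do this $K$
times. Keeping the block is unsafe too, because unlisted types bias the
estimates.

Call a round \emph{clean} if its attacker, and all earlier attackers in its
block, are in the current catalog. The clean rounds of a stage do form an
admissible set. The defender would like to keep exactly those, but the
report does not say where they end. Line~\ref{line:repair} therefore gives
each cell the best score it reached along a prefix of the block. We take
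\begin{equation}\label{eq:W}
W=\lceil3\log_2T\rceil\Bigl(14\sqrt\ell\,(B+\kappa)+2\sqrt{\kappa/\eta}\Bigr),
\end{equation}
and show that the prefix then covers the clean rounds.

\begin{lemma}[the clean prefix is affordable]\label{lem:repair}
Let $\sigma$ be the number of clean rounds in a block. Given the history
before the block, with probability at least $1-T^{-3}$,
\[
\Phi_k(\max\{G_0,\dots,G_\sigma\})\le\Phi_k(G_0)+W .
\]
\end{lemma}

\begin{proof}[Proof sketch]
The potential weighs a cell by its probability at the start of the block, so
a large fluctuation on an unlikely cell is cheap.
Lemma~\ref{lem:potential}(b) shows that under those probabilities the
estimates have expected variance $O(B+\kappa)$ throughout the clean prefix.
Doob's inequality then bounds the expected cost of the running maximum.
Since $\Phi_k$ is submodular, this cost is subadditive in time, and the
bound on its mean yields an exponential tail. Appendix~\ref{app:repair}
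gives the details.
\end{proof}

\begin{theorem}[adaptive attackers]\label{thm:ada}
Against every adaptive adversary in Problem~\ref{prob},
Algorithm~\ref{alg} with the budget \eqref{eq:W} satisfies
\[
\Regret(T)\le c\,\log(2K)\sqrt{K\min\{n,K\}\,T\log(2nT)}
\;+\;c\,(KB+K^2)\log^2(2T)
\]
for an absolute constant $c$.
\end{theorem}

\begin{proof}
Fix a stage. Let $S$ be its set of clean rounds, and let $S'\subseteq S$
consist of those in discovery blocks. The stage has at most $\kappa$
discovery blocks. Let $G$ be the final score and $\hat G=\sum_{t\in S}u_t$.

\emph{No clean update is lost.} With probability at least $1-T^{-2}$, the
event of Lemma~\ref{lem:repair} holds in every block. Then every repair
returns a score that is at least $G_\sigma$, so $G\ge\hat G$. In any case
$|u_t|\le\kappa/\eta\le T$ by \eqref{eq:range}, so $|G|$ and $|\hat G|$ are
at most $T^2$. Hence $\EE\max\hat G\le\EE\max G+2$.

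\emph{The potential.} A discovery block together with its repair raises
$\Phi_k$ by at most $W$. As in the proof of Theorem~\ref{thm:obl},
\[
\max G\le\sum_{t\in S}\Delta_t-\sum_{t\in S'}\Delta_t
+\kappa W+\ell\kappa\Lambda/\eta .
\]
For $t\in S$ put $Y_t=\ip{\mu}{\sum_I\hat g_I-f_{a_t}}$. Then $\EE_tY_t=0$,
and $\Delta_t\ge Y_t$ by Lemma~\ref{lem:potential}(c). Also
$\ip{\mu}{\sum_I\hat g_I}=r_t\psi(y)$, where $\psi$ is the $L^2(q)$
projection of $\mu/q$ onto $V_k$. So
$\EE_tY_t^2\le\ip{q}{(\mu/q)^2}\le2$. Sum the $Y_t$ within each block. The
squares of these block sums have total expectation at most $2T$, and $S'$
selects at most $\kappa$ of them. By the Cauchy--Schwarz inequality,
$-\EE\sum_{t\in S'}\Delta_t\le\sqrt{2\kappa T}$.

\emph{Adding up.} With Lemma~\ref{lem:stage}, the expected regret in rewards
on $S$ is at most
\[
14\ell\sqrt{\kappa\Lambda T}+\sqrt{2\kappa T}+\kappa W+2 .
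\]
For $J=\lceil3\log_2T\rceil$ we have
$2J\kappa\sqrt{\kappa/\eta}\le J^2\kappa^2+\kappa/\eta$ and
$\kappa/\eta\le\sqrt{\kappa T}$. Thus
$\kappa W\le\sqrt{\kappa T}+O((\kappa B+\kappa^2)\log^2(2T))$. Sum over the
stages as before. At most $KB$ rounds are not clean, and each adds at most
$2$.
\end{proof}

Neither proof refers to targets or best responses, except through
Lemma~\ref{lem:cells}.

\begin{corollary}[general decision problems]\label{cor:general}
Let a learner choose from an arbitrary set $X$, and let each type be a
payoff function $\alpha:X\to[-1,1]$ from a known class. The learner sees its
own payoff after each round, and the set of types so far after each block.
If the family $\{\alpha\mapsto\alpha(x):x\in X\}$ has pseudo-dimension at
most $d$, where $d\ge1$, then Theorems~\ref{thm:obl} and~\ref{thm:ada} hold
with $d$ in place of $n$.
\end{corollary}

\begin{proof}
A cell of $\Pi_j$ is determined by comparing $j$ payoffs with $T$ thresholds
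each. By the Sauer--Shelah lemma, $|\Pi_j|\le(jT+1)^d$. Together with
$|\Pi_j|\le(T+1)^j$, this gives Lemma~\ref{lem:cells} with $d$ in place of
$n$.
\end{proof}

Similarly, in a normal-form Stackelberg game with $m$ leader actions the
count in Lemma~\ref{lem:cells} takes place in $\RR^m$. The regret against
oblivious followers is then $\tilde O(\sqrt{K\min\{m,K\}T})+2KB$, and the
number of follower actions enters only through a logarithm.

\section{Lower Bounds: No Schedule of Reports Does Better}\label{sec:lower}

We now also allow \emph{requested reports}. The defender may ask for a
report after any round, based on all it has seen, at most $Q\ge1$ times in
total. Periodic reports are a special case. All adversaries in this section
are oblivious.

\subsection{The cost of the delay}

We use the game $G_3$ of \cite{balcan15,ahmad}. It has three targets and
$\cP=\{\pvec\ge0:p_1+p_2+p_3\le1\}$. The defender gets $0$ if target~2 is
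attacked and $-1$ otherwise. For $0\le z\le z'\le1$, the type
$\alpha_{z,z'}$ has utilities $z-p_1$, $0$ and $1-z'-p_3$ for the three
targets, and breaks ties toward the lowest index. It attacks target~2
exactly when $p_1>z$ and $p_3\ge1-z'$. This requires $p_1\in(z,z']$, and it
holds at $(p,0,1-p)$ for every $p\in(z,z']$. For $n>3$ we add targets that
are worth $-1$ to every attacker and are thus never attacked.

Ahmad et al.\ \cite[Theorem~5]{ahmad} prove that in $G_3$, with periodic
reports and $T\ge KB$, every algorithm has regret at least $K(B-2)$. Their
new types arrive at predictable times, so a defender able to request reports
would escape that instance with $K$ requests. We hide each arrival instead.

\begin{theorem}[choosing the report times does not help]\label{thm:demand}
Let $K\ge2$ and $k=\lfloor K/2\rfloor$. For every algorithm in $G_3$ that
requests at most $Q$ reports, there is a sequence with at most $K$ types on
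which
\[
\Regret(T)\ge\frac k4\Bigl\lfloor\frac{T}{2Q+k}\Bigr\rfloor .
\]
This holds even if each report names the attacker of every past round.
\end{theorem}

\begin{proof}
\emph{Idea.} The \emph{decoy} $\alpha_{z,z}$ never attacks target~2, while
its \emph{twin} $\alpha_{z,z+\epsilon}$ can be made to. We substitute the
twin when the defender is unlikely to ask for a report.

The twin differs from the decoy only in valuing target~3 less by $\epsilon$,
and target~3 loses all ties. So for each fixed $\pvec$, the two respond
identically for all small enough $\epsilon$.

\emph{Construction.} Let $w=\lfloor T/(2Q+k)\rfloor$, and assume $w\ge1$. We
build the sequence in windows of $w$ rounds. We keep an open interval $J$,
initially $(0,1)$, and write $z$ for its midpoint. Given the windows built
so far, consider the run in which $\alpha_{z,z}$ fills the next window. Let
$\rho$ be the probability that the defender requests a report after some
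round of this window.

If $\rho>1/2$, give the window to the decoy. Otherwise choose $\epsilon>0$
with $z+\epsilon\in J$, so small that with probability at least $3/4$ the
twin and the decoy respond identically to all $w$ vectors played in the
window in that run. Such an $\epsilon$ exists by dominated convergence. Give
the window to the twin, and replace $J$ by $(z,z+\epsilon)$. After $k$ twin
windows, repeat the last twin until round $T$. Each decoy window uses more
than half a request in expectation, so there are fewer than $2Q$ of them.
Hence all $k$ twin windows fit, and at most $2k$ types appear.

\emph{Regret.} For $p$ in the final $J$, the vector $(p,0,1-p)$ draws every
twin to target~2. It is therefore optimal in every round. Fix a twin window,
and couple the actual run with the decoy run by using the same coins. With
probability at least $1/4$, the decoy run makes no request in the window and
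all responses agree. The two runs then coincide, and the defender loses $w$
against the benchmark. Summing over the $k$ twin windows gives the bound.
\end{proof}

\subsection{The cost of learning}

The remaining term comes from two standard arguments: the Littlestone-tree
bound of \cite{bendavid}, and the bound for parallel bandit problems of
\cite{auer,audibert}.

\begin{proposition}[the learning term is necessary]\label{prop:learn}
There are absolute constants $c_0,c_1>0$ with the following property. Let
$n\ge3$ and $K,T\ge2$, and allow any number of reports.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item In $G_3$, every algorithm has worst-case regret at least
$c_0\min\{T,\sqrt{KT}\}$.
\item If $T\ge c_1K^3$, there is a game with $n$ targets in which every
algorithm has worst-case regret at least $c_0\sqrt{K\min\{n,K\}T}$, even if
it is told the types in advance.
\end{enumerate}
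\end{proposition}

\begin{proof}[Proof sketch]
For (a), play $K/2$ coin-tossing games on nested intervals. For (b), let the
coverage of each of order $\min\{n,K\}$ targets select an arm in its own
bandit problem. Types come in pairs of constant total frequency, so that the
attacked target reveals only the sum of the rewards of these problems.
Appendix~\ref{app:learn} gives the details.
\end{proof}

\subsection{The minimax regret}

The \emph{minimax regret} is the smallest worst-case regret of an algorithm,
in the hardest game with $n$ targets.

\begin{theorem}[minimax regret]\label{thm:minimax}
Let $n\ge3$, $K\ge2$ and $T\ge c_1K^3$. Against oblivious and adaptive
adversaries alike, the minimax regret of Problem~\ref{prob} is
\[
\tilde\Theta\Bigl(\min\bigl\{T,\ \sqrt{K\min\{n,K\}\,T}+KB\bigr\}\Bigr).
\]
With $Q$ requested reports, the same holds with $T/Q$ in place of $B$. For
fixed $n$ and oblivious adversaries, both statements hold for all $T\ge2$.
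\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:obl} and~\ref{thm:ada}, with
$B=\lceil T/Q\rceil$ for requested reports; note that $K^2=O(\sqrt{KT})$
when $T\ge c_1K^3$. Proposition~\ref{prop:learn} gives the square-root term
of the lower bound. If $T\ge2Q+k$, then Theorem~\ref{thm:demand} gives
$\Omega(\min\{T,KT/Q\})$. Otherwise that quantity is $O(\min\{T,K\})$, which
Proposition~\ref{prop:learn}(a) already covers. For periodic reports take
$Q=\lceil T/B\rceil$.
\end{proof}

Two consequences answer the question of how much intelligence a defender
needs. First, for $T\ge c_1K^3$ the known-type rate requires
$\tilde\Theta(\sqrt{KT/\min\{n,K\}})$ reports, and equally spaced ones
suffice. Second, take a fixed $n\ge3$, oblivious attackers, $K\ge2$ and
$B\ge\log^3T$. The bound of Theorem~\ref{thm:obl} is then
$O(\sqrt{KBT}+KB)$, so sublinear regret is possible if and only if
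$KB=o(T)$.

\section{Conclusions and Future Work}

A defender that receives only unattributed lists of types can learn at the
worst-case rate of one that knew the types from the start. Up to logarithmic
factors, each new type costs it one block. On horizons of order $K^3$ or
more, an adaptive adversary cannot raise this cost, and a defender that
times its own reports cannot lower it.

Some gaps remain for shorter horizons. We do not know whether the term $K^2$
in Theorem~\ref{thm:ada} is needed, or the exact dependence on $n$ in that
range. The factor $\log K$ from the binary grouping may be avoidable. Our
algorithm works with all cells explicitly. Their number is polynomial in $T$
for fixed $n$ but exponential in general, and an oracle-efficient algorithm
with the same regret would be valuable. Finally, our reports are exact and
complete. The cost of types that are never reported is open.

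\appendix

\section{Proofs for Section~\ref{sec:ada}}\label{app:repair}

The catalog is fixed within a block, so we write $\Phi$ and $\Psi$ for
$\Phi_k$ and $\Psi_k$. We first record a standard property of the nested
logit model.

\begin{lemma}[submodularity]\label{lem:submod}
For all functions $A,A'$ on $\Pi_k$,
\[
\Phi(\max\{A,A'\})+\Phi(\min\{A,A'\})\le\Phi(A)+\Phi(A').
\]
\end{lemma}

\begin{proof}
List $\cI(k)$ from left to right as $I^1,\dots,I^m$. Call the cells of
$\Pi_{I^j}$ \emph{level $j$}, and let $\cP$ be the only cell of level $0$.
Put $\tau_j=\sum_{i\ge j}1/\lambda_{I^i}$. By the chain rule, $\Psi$ is the
sum over $j$ of $\tau_j$ times the conditional entropy of level $j$ given
level $j-1$. Maximizing \eqref{eq:potential} one level at a time, from the
finest, gives $\Phi(G)=\tau_1\ln Z_1(\cP)$, where
\[
Z_m(c)=\sum_{c'\subseteq c}e^{G(c')/\tau_m},\qquad
Z_j(c)=\sum_{c'\subseteq c}Z_{j+1}(c')^{\tau_{j+1}/\tau_j}\quad(j<m).
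\]
In $Z_j(c)$ the cell $c$ has level $j-1$, and $c'$ ranges over level $j$.
Consider the functions of $G$ whose first derivatives are nonnegative and
whose mixed second derivatives are nonpositive. They include $Z_m(c)$. They
are closed under sums and under composition with smooth increasing concave
functions. Since $\tau_{j+1}<\tau_j$, they include $\Phi$. Nonpositive mixed
derivatives imply the stated inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}

Number the rounds of the block from $1$. Let the history at time $s$ include
the first $s$ rounds and the attacker of round $s+1$. Then $\sigma$ is a
stopping time. For $0\le a\le b\le\sigma$ put
\[
C(a,b)=\Phi(\max\{G_a,\dots,G_b\})-\Phi(G_a).
\]
This is nonnegative and nondecreasing in $b$. We must show that
$C(0,\sigma)\le W$ with probability at least $1-T^{-3}$.

\emph{Step 1: subadditivity.} Let $a\le b\le b'\le\sigma$. Apply
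Lemma~\ref{lem:submod} to $\max\{G_a,\dots,G_b\}$ and
$\max\{G_b,\dots,G_{b'}\}$. Their minimum is at least $G_b$, so
$C(a,b')\le C(a,b)+C(b,b')$.

\emph{Step 2: one round.} Since $\mu\le2q$,
\[
\ip{\mu}{|\hat g_I|}\le\sqrt{2v_I(y)}=\sqrt{2|I|\beta_I(y)/\eta}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:design}, these quantities sum to at
most $\sqrt{\kappa/(2\eta)}$. Apply Lemma~\ref{lem:potential}(c) to the
functions $|u_I|$, and use $e^z\le1+2z$ on $[0,1]$. As $\kappa/\eta\ge8$,
\[
C(s-1,s)\le2\sum_I\ip{\mu}{|u_I|}\le\sqrt{2\kappa/\eta}+\tfrac12
\le2\sqrt{\kappa/\eta}.
\]

In Steps 3 and 4 we fix a stopping time $a\le\sigma$ and put
$\nu=\mu_k(G_a)$. All expectations there are conditional on the history at
time $a$. A subscript $s$ marks the quantities used in round $s$; thus
$\mu_s=\mu_k(G_{s-1})$.

\emph{Step 3: the variance under $\nu$.} By Lemma~\ref{lem:potential}(b),
\[
D_s:=D(\nu,\mu_k(G_s))=\Phi(G_s)-\ip{\nu}{G_s}-\Psi(\nu).
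\]
This is nonnegative, and $D_a=0$. In a clean round its increment is
$\Delta_s-\ip{\nu}{u_s}$. The increment has conditional mean at most $2$, by
\eqref{eq:drift} and because $u_s$ has nonnegative conditional mean. So
$\EE D_{\min\{s,\sigma\}}\le2B$ for all $s\ge a$. Next apply the inequality
in Lemma~\ref{lem:potential}(b) to the functions $v_{s,I}$. Since
$\lambda_Iv_{s,I}\le1/4$,
\[
\sum_I\ip{\nu}{v_{s,I}}\le D_{s-1}+2\sum_I\ip{\mu_s}{v_{s,I}}
\le D_{s-1}+4\kappa .
\]
With $\Sigma_I=\sum_{a<s\le\sigma}v_{s,I}$ we obtain
\begin{equation}\label{eq:var}
\sum_I\ip{\nu}{\EE\Sigma_I}\le B(2B+4\kappa).
\end{equation}

\emph{Step 4: the expected cost.} For $a\le b\le\sigma$ define the following
functions on $\Pi_I$:
\[
M_{b,I}=\sum_{a<s\le b}(\hat g_{s,I}-g_{s,I}),\qquad
N_{b,I}=M_{b,I}-4\sum_{a<s\le b}\beta_{s,I},\qquad
N_I^*=\max_{a\le b\le\sigma}N_{b,I}\ge0 .
\]
Fix a cell. Doob's inequality and \eqref{eq:moments} give
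$\EE(N_I^*)^2\le\EE\max_bM_{b,I}^2\le4\,\EE\Sigma_I$. By \eqref{eq:mgf} with
$\theta=4$, the process $e^{4\lambda_IN_{b,I}}$, stopped at $\sigma$, is a
nonnegative supermartingale that starts at $1$. Ville's maximal inequality
gives $\Pr[e^{2\lambda_IN_I^*}>z]\le z^{-2}$, and so
$\EE e^{2\lambda_IN_I^*}\le2$. Using $e^z-1\le ze^z$ and Cauchy--Schwarz,
\begin{equation}\label{eq:maxbound}
\lambda_I^{-1}\,\EE\bigl[e^{\lambda_IN_I^*}-1\bigr]\le\sqrt{8\,\EE\Sigma_I}.
\end{equation}
By \eqref{eq:moments} and Lemma~\ref{lem:design},
\[
G_b-G_a=\sum_{a<s\le b}\Bigl(f_{a_s}+5\sum_I\beta_{s,I}\Bigr)+\sum_IN_{b,I}
\le\tfrac94B+\sum_IN_I^* ,
\]
where $a_s$ is the attacker in round $s$ of the block. Adding a constant to
a score adds the same constant to $\Phi$. So Lemma~\ref{lem:potential}(c)
and $\ln z\le z-1$ give
\[
C(a,\sigma)\le\tfrac94B+\sum_I\lambda_I^{-1}\ip{\nu}{e^{\lambda_IN_I^*}-1}.
\]
Take expectations, and use \eqref{eq:maxbound}, Cauchy--Schwarz and
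\eqref{eq:var}:
\[
\EE\,C(a,\sigma)\le\tfrac94B+\sqrt{8\ell B(2B+4\kappa)}
\le7\sqrt\ell\,(B+\kappa)=:W_0 .
\]

\emph{Step 5: the tail.} We use the stopping argument of the John--Nirenberg
inequality. Let $s_0=0$, and let $s_{i+1}$ be the first $b\in(s_i,\sigma]$
with $C(s_i,b)>2W_0$, if there is one. By Step~4 and Markov's inequality,
given that $s_i$ exists, $s_{i+1}$ exists with probability at most $1/2$. So
for $J=\lceil3\log_2T\rceil$, the time $s_J$ exists with probability at most
$T^{-3}$. If it does not exist, the times $s_i$ cut $[0,\sigma]$ into at
most $J$ pieces. By Steps~1 and~2, each piece costs at most
$2W_0+2\sqrt{\kappa/\eta}$. By Step~1 again,
$C(0,\sigma)\le J(2W_0+2\sqrt{\kappa/\eta})=W$.\hfill$\square$

\section{Proofs for Section~\ref{sec:lower}}\label{app:learn}

In both parts we draw the sequence of attackers at random, independently of
the defender, and bound the average regret. Some fixed sequence then attains
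the bound.

\subsection{Proof of Proposition~\ref{prop:learn}(a)}

Use $k=\lfloor\min\{K,T\}/2\rfloor$ phases of $L=\lfloor T/k\rfloor$ rounds,
and start from the interval $(0,1]$. In each phase, split the current
interval $(z,z']$ at its midpoint $\bar z$. Draw every attacker
independently and uniformly from $\{\alpha_{z,\bar z},\alpha_{\bar z,z'}\}$.
The half whose type attacked more often becomes the next interval, with ties
broken arbitrarily. Give any leftover rounds to the last winning type.

No coverage vector draws both types of a phase to target~2. So the defender
succeeds in at most $L/2$ rounds of the phase in expectation, whatever it
knows about the past. For $p$ in the final interval, $(p,0,1-p)$ succeeds
against every winning type. In each phase it succeeds $L/2+\EE|S_L|/2$ times
in expectation, where $S_L$ is a sum of $L$ independent uniform signs.
Khintchine's inequality gives $\EE|S_L|\ge\sqrt{L/2}$. The regret is thus at
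least $\frac k2\sqrt{L/2}=\Omega(\min\{T,\sqrt{KT}\})$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:learn}(b)}

For $K<6$, use a single phase of the construction above; its two types are
fixed in advance. Now let $K\ge6$, and put
\[
d=\min\{n-2,\lfloor(K-2)/4\rfloor\},\qquad m=\lfloor(K-2)/(2d)\rfloor .
\]
Then $m\ge2$, $d\ge\min\{n,K\}/9$ and $K/6\le dm\le(K-2)/2$.

\emph{The game.} There is one resource, so
$\cP=\{\pvec\ge0:\sum_ip_i\le1\}$. Besides the targets $1,\dots,d$, we
single out two targets $\oplus$ and $\ominus$. The defender gets $1$ from an
attack on $\oplus$, $-1$ from an attack on $\ominus$, and $0$ otherwise. One
type always attacks $\oplus$, and one always attacks $\ominus$. For
$i\in[d]$, $j\in[m]$ and $s\in\{\oplus,\ominus\}$, the type $(i,j,s)$ has
utility $j/(dm)-p_i$ for target $i$, $0$ for target $s$, and $-1$ for every
other target. It breaks ties toward $s$. There are $2dm+2\le K$ types in
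all. Let $j_i(\pvec)=\min\{m,\lfloor dm\,p_i\rfloor\}$. Then type $(i,j,s)$
attacks $s$ if $j\le j_i(\pvec)$, and attacks $i$ otherwise.

\emph{The sequence.} The first $K$ rounds show every type in a fixed order,
so the reports do not depend on anything drawn below. These rounds change
the regret by at most $2K$. Let $L=T-K$ and $\delta=\frac18\sqrt{m/L}$. For
$c_1$ large enough, $\delta\le1/(2dm)$. Draw $J_1,\dots,J_d$ independently
and uniformly from $[m]$. For $0\le j\le m$, put $\theta_{i,j}=\delta$ if
$j=J_i$ and $\theta_{i,j}=0$ otherwise. The remaining $L$ attackers are
independent. Each of the two constant types has probability $1/4$, and the
types $(i,j,\oplus)$ and $(i,j,\ominus)$ have probabilities
\[
\frac1{4dm}+\frac{\theta_{i,j}-\theta_{i,j-1}}2
\qquad\text{and}\qquad
\frac1{4dm}-\frac{\theta_{i,j}-\theta_{i,j-1}}2 .
\]
Write $j_i=j_i(\pvec)$. Under $\pvec$, target $i\in[d]$ is attacked with
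probability $(m-j_i)/(2dm)$, which does not depend on $\theta$. The targets
$\oplus$ and $\ominus$ are attacked with probabilities
\[
\frac14+\sum_{i=1}^d\Bigl(\frac{j_i}{4dm}\pm\frac{\theta_{i,j_i}}2\Bigr),
\]
both at least $1/4$. The expected payoff is $\sum_i\theta_{i,j_i}$. The
feasible vector with $p_i=J_i/(dm)$ earns $d\delta$ per round.

\emph{Each coordinate is hard to learn.} We may assume that the defender is
deterministic. Fix $i$ and all $J_{i'}$ with $i'\ne i$. Let $N_j$ count
those of the last $L$ rounds in which $j_i(\pvec_t)=j$. Let $\mathbb P_j$ be
the law of the observations when $J_i=j$, and let $\mathbb P_0$ be their law
when $\theta_{i,\cdot}$ is replaced by zero. The two differ only in rounds
counted by $N_j$. In such a round two probabilities move by $\delta/2$, so
the Kullback--Leibler divergence is at most the $\chi^2$ divergence, which
is at most $2\delta^2$. The chain rule and Pinsker's inequality give
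$\EE_jN_j\le\EE_0N_j+L\delta\sqrt{\EE_0N_j}$. Since $\sum_j\EE_0N_j\le L$,
\[
\frac1m\sum_{j=1}^m\EE_jN_j\le\frac Lm+L\delta\sqrt{\frac Lm}\le\frac58L .
\]
Each $i$ therefore contributes at least $\frac38\delta L$ to the average
regret. The total is at least $\frac3{64}d\sqrt{mL}-2K$. For $c_1$ large
enough, this is $\Omega(\sqrt{K\min\{n,K\}T})$.\hfill$\square$

\end{document}
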